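# Sharp Extinction Bounds for Scale Space Flows of Seminorms, and Periodic Total Variation Flows that Emerge Weakly from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how long a scale space flow can outlive the corresponding variational method. For every seminorm on $\mathbb{R}^n$ the extinction time of the flow is at most $2^n-1$ times the dual norm of the data, and this constant is optimal. For the total variation on the torus of dimension $d\ge 2$ no bound in terms of the dual norm exists, and much more is true. If the initial value $f$ is attained in the dual norm, which is Meyer's $G$-norm, rather than in $L^2$, then the total variation flow has infinitely many solutions that are strong for all positive times. This holds for every $f\in L^2$, including $f=0$. In the isotropic case their values at time $T$ are $L^2$-dense in the whole dual ball of radius $T$ around $f$. As a consequence, the usual flow produces any image of mean zero, to any accuracy, from smooth data that the variational method erases at an arbitrarily small scale.

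**Key words:** Scale Space, Extinction Time, Polyhedral Functions, Total Variation Flow, Nonuniqueness, Convex Integration

## 1 Introduction

There are two standard ways of simplifying data $f$ with a convex regularizer $J$. One can follow the scale space flow

$$\partial_t u(t)=-p(t),\qquad p(t)\in\partial J(u(t)),\qquad u(0)=f, \tag{1.1}$$

whose solution we denote by $S_tf$, or one can solve the variational problem

$$V_tf=\arg\min_u\ \tfrac12\|u-f\|^2+tJ(u). \tag{1.2}$$

For the total variation these are the total variation flow [ABCM01] and the model of [ROF92].

Möller and Burger [MB11] showed that for polyhedral $J$ the flow can be computed exactly, and derived its extinction in finite time. Theorem 7 of their preprint also asserts that $S_t=V_t$ whenever $J$ is the support function of a polytope. This identity holds for the total variation in one dimension [SWBMW04, BCNO11] and under the structural conditions of [BGMEC16, BBCN21], but it is known to fail for two-dimensional images [LMM17, KSS19]. It remains to ask whether the two methods are at least comparable, that is, whether they assign roughly the same scale to the same data.

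For a seminorm $J$ the variational method erases $f$ exactly at the time $\|f\|_*$, the dual norm of $f$. The extinction time $t_{\rm ex}(f)$ of the flow satisfies $t_{\rm ex}(f)\ge\|f\|_*$, see [BBCN21]. The known general upper bounds use a Poincaré constant of $J$ [BBCN21, BB20] or, for the total variation, a Lebesgue norm of $f$ [ACDM02, GKL24]. They can exceed $\|f\|_*$ by an arbitrary factor. We will prove two results.

- For every seminorm on $\mathbb{R}^n$,
 $$t_{\rm ex}(f)\le(2^n-1)\|f\|_*\qquad\text{and}\qquad \|V_tf\|\le\|S_tf\|\le\|V_{t/(2^n-1)}f\|.$$
 No condition number enters. The constant is optimal, already for weighted total variations on a path.

- For the isotropic total variation on the torus of dimension $d\ge2$, every curve in $L^2$ that is 1-Lipschitz for the dual norm is a uniform limit in $H^{-1}$ of solutions of the flow. These solutions are strong for $t>0$, attain the initial value of the curve in the dual norm, and approximate its final value in $L^2$. For the anisotropic total variation the same holds with Lipschitz constant $1/d$.

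Every solution of the flow is 1-Lipschitz for the dual norm. In the isotropic case this elementary estimate is therefore all that survives a weak limit. The flow can stand still, run backwards, or create a prescribed image out of zero. This does not contradict uniqueness in $L^2$, since the additional solutions are unbounded in $L^2$ as $t\to0$.

The proof of the first result starts from the linear growth of the dual norm along the flow, which is also the starting point of the analysis of greedy algorithms in [DT96]. The second proof borrows from convex integration [Nas54, DS09] the idea that a transversal oscillation changes a length only to second order. Nonuniqueness through a cascade that arrives from infinitely fine scales at the initial time was found for the Navier–Stokes equations in [CP25, CDP25]. To our knowledge, no such result was known for the total variation flow, which is a contractive and order preserving scalar equation.

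The paper proceeds as follows. In Section 2 we recall the facts about scale space flows that we need. Section 3 contains the sharp bound in finite dimensions. In Section 4 we construct the solutions of the total variation flow, and in Section 5 we draw consequences for smooth data and for pixel images.

## 2 Scale Space Flows and the Dual Norm

### 2.1 Basic properties

Let $H$ be a real Hilbert space. Let $J:H\to[0,\infty]$ be convex, lower semicontinuous and absolutely one-homogeneous, with dense domain. The set

$$K=\partial J(0)=\{p \mid \langle p,u\rangle\le J(u)\ \ \forall u\}$$

is closed, convex and symmetric, and $\partial J(u)=\{p\in K\mid\langle p,u\rangle=J(u)\}$. We define

$$\|f\|_*=\inf\{t\ge0\mid f\in tK\},\qquad t_{\rm ex}(f)=\inf\{t\ge0\mid S_tf=0\},$$

where $\inf\emptyset=\infty$.

By [Bre73], problem (1.1) has for every $f\in H$ a unique solution that is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. The maps $S_t$ form a semigroup of nonexpansive maps. The speed of a solution is nonincreasing and equals, for almost every $t$, the least norm of an element of $\partial J(u(t))$. From (1.1) and homogeneity we obtain $S_{\lambda t}(\lambda f)=\lambda S_tf$ for $\lambda>0$, as well as

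$$\frac{d}{dt}\|S_tf\|^2=-2J(S_tf),\qquad \|S_tf-S_sf\|_*\le|t-s|. \tag{2.1}$$

By Moreau's decomposition, $f-V_tf$ is the projection of $f$ onto $tK$. Since $f-S_tf\in tK$, we have

$$\|V_tf\|=\operatorname{dist}(f,tK)\le\|S_tf\|. \tag{2.2}$$

In particular, $V_tf=0$ if and only if $t\ge\|f\|_*$, and $t_{\rm ex}(f)\ge\|f\|_*$.

### 2.2 Approximate solutions

In Section 4 we will need to show that the flow removes a perturbation $sp$ in time $s$ without changing what lies underneath. The following form of the usual energy estimate reduces this to finding a good approximate solution.

**Lemma 1.** *Let $p\in K$, $h\in H$ and $s>0$. Let $W,P\in H$ satisfy $J(W),J(P)<\infty$, and set*

$$U(t)=W+(s-t)P,\qquad \Delta=\int_0^s\big(J(U(t))-\langle p,U(t)\rangle\big)\,dt .$$

*Then*

$$\|S_s(h+sp)-h\|\le\sqrt{2\Delta}+3s\|P-p\|+2\|W-h\|. \tag{2.3}$$

*Proof.* Let $u(t)=S_tU(0)$ and $q=-\partial_tu$. We have $\langle p,u\rangle\le J(u)=\langle q,u\rangle$ and $\langle q,U\rangle\le J(U)$. Therefore

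$$\frac12\frac{d}{dt}\|u-U\|^2=\langle P-q,u-U\rangle\le\|P-p\|\,\|u-U\|+J(U)-\langle p,U\rangle .$$

The integrand in $\Delta$ is nonnegative. Hence $E=\max_{[0,s]}\|u-U\|$ satisfies $E^2\le2\Delta+2s\|P-p\|E$, which gives $E\le\sqrt{2\Delta}+2s\|P-p\|$. As $S_s$ is nonexpansive, the left hand side of (2.3) is at most $\|h+sp-U(0)\|+E+\|W-h\|$, and the claim follows. □

## 3 The Sharp Extinction Bound in Finite Dimensions

### 3.1 The upper bound

In this section $J$ is a seminorm on $\mathbb{R}^n$, so that $K$ is compact. For $1\le k\le n$ let $r_k$ be the largest radius of a $k$-dimensional Euclidean ball that is centered at $0$ and contained in $K$. These are the Bernstein widths of $K$. We set $r_{n+1}=0$.

Let us first see that a gap between two widths confines $K$ to a neighborhood of a subspace.

**Lemma 2.** *Let $\lambda=r_k>\mu=r_{k+1}$, and let $E$ be a $k$-dimensional subspace whose ball of radius $\lambda$ lies in $K$. Write $y=y_E+y_\perp$ for the orthogonal decomposition with respect to $E$. Then*

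$$\|y_\perp\|\le\beta\,(\lambda+\|y_E\|)\qquad\forall y\in K,\qquad\text{where }\ \beta=\frac{\mu}{\sqrt{\lambda^2-\mu^2}} .$$

*Proof.* We may assume $y_\perp\ne0$. In the $(k+1)$-dimensional space $E+\mathbb{R}y$, the convex hull of the ball and $\pm y$ has the support function $x\mapsto\max\{\lambda\|x_E\|,|\langle x,y\rangle|\}$. If this is at most one, then

$$\|x_E\|\le\frac1\lambda,\qquad \|x_\perp\|\,\|y_\perp\|\le1+\frac{\|y_E\|}{\lambda}.$$

Thus the convex hull contains the $(k+1)$-dimensional ball of radius $r$ given by

$$\frac{\lambda^2}{r^2}=1+\frac{(\lambda+\|y_E\|)^2}{\|y_\perp\|^2}.$$

The claim follows from $r\le\mu$. □

**Theorem 1.** *For every seminorm $J$ on $\mathbb{R}^n$, every $f\in\mathbb{R}^n$ and every $t\ge0$ we have*

$$\|f\|_*\le t_{\rm ex}(f)\le(2^n-1)\|f\|_* \tag{3.1}$$

*and*

$$\|V_tf\|\le\|S_tf\|\le\|V_{t/(2^n-1)}f\|. \tag{3.2}$$

*Proof.* The lower bounds were noted in Section 2. For the upper bound in (3.1) we may assume $f\in K$ by scaling. Let us shift time and write $u(t)=S_{t-1}f$ for $t\ge1$. By (2.1) we have $u(t)\in tK$. We will show by induction that

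$$\|u(2^{k-1})\|\le2^{k-1}r_k,\qquad k=1,\dots,n+1. \tag{3.3}$$

The case $k=n+1$ is (3.1). The case $k=1$ holds because $K$ contains the segment $[-f,f]$.

Assume (3.3) for some $k\le n$, and set $\tau=2^{k-1}$, $\lambda=r_k$, $\mu=r_{k+1}$. We distinguish two cases.

- If $\mu\ge\lambda/2$, then $\|u(2\tau)\|\le\|u(\tau)\|\le\tau\lambda\le2\tau\mu$.

- If $\mu<\lambda/2$, take $E$ and $\beta<1$ from Lemma 2, and define
 $$e(t)=\frac{\|u(t)\|^2}{\lambda^2},\qquad a(t)=\frac{\|u(t)_E\|}{\lambda}.$$
 We apply Lemma 2 to $u(t)/t$, and we use $J(u)\ge\lambda\|u_E\|$ in (2.1). This gives
 $$e\le a^2+\beta^2(t+a)^2,\qquad e'\le-2a. \tag{3.4}$$
 Let us compare $e$ with the function
 $$\bar e(t)=(L-t)^2+\beta^2L^2,\qquad L=\frac{2\tau}{1+\beta^2}\in(\tau,2\tau].$$
 We have $\bar e(\tau)=\tau^2\ge e(\tau)$. At any $t\in[\tau,L]$ with $e(t)>\bar e(t)$, the first inequality in (3.4) forces $a(t)>L-t$. The second one then gives $e'<\bar e'$ almost everywhere on this set. Hence $e\le\bar e$ on $[\tau,L]$, and
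 $$\|u(2\tau)\|\le\|u(L)\|\le\lambda\beta L=2\tau\mu\sqrt{1-\mu^2/\lambda^2}\le2\tau\mu .$$

This proves (3.3). Finally, let $s=t/(2^n-1)$ and let $g$ be the projection of $f$ onto $sK$. Then $S_tg=0$ by (3.1), and therefore $\|S_tf\|\le\|f-g\|=\|V_sf\|$. □

### 3.2 Optimality

The proof allows the elapsed time to double once per dimension, much as the entries of a matrix can double in each step of Gaussian elimination with partial pivoting [Wil61]. This really happens for a very simple polyhedral function.

**Proposition 1.** *The constant $2^n-1$ in (3.1) and (3.2) cannot be lowered, even among the norms*

$$J_\varepsilon(u)=\sum_{i=1}^n\varepsilon^i|u_i-u_{i-1}|,\qquad u_0:=0,\quad\varepsilon>0 .$$

*Proof.* Since (3.2) implies (3.1) with the same constant, it suffices to treat (3.1). The elements of $\partial J_\varepsilon(u)$ are given by $p_i=z_i-z_{i+1}$, where $z_i\in\varepsilon^i\operatorname{Sign}(u_i-u_{i-1})$ and $z_{n+1}=0$. In the coordinates $y_i=\varepsilon^{-i}\sum_{j\ge i}u_j$ we have $\|u\|_*=\max_i|y_i|$. With $y_{n+1}=0$, the flow satisfies $|y_i'|\le1$ for all $i$, and

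$$y_i'\in\operatorname{Sign}\big(y_{i-1}-2\varepsilon y_i+\varepsilon^2y_{i+1}\big),\qquad i\ge2 .$$

Let $f$ be given by $y_i(0)=1$ for $i=1,\dots,n$, so that $\|f\|_*=1$.

Every sequence $\varepsilon\to0$ has a subsequence along which the $y_i$ converge locally uniformly. The limits $\bar y_i$ are 1-Lipschitz, and $\bar y_i'=1$ wherever $\bar y_{i-1}>0$. Clearly $\bar y_1>0$ on $[0,1)$. If $\bar y_{i-1}>0$ on $[0,\tau)$, then $\bar y_i(t)=1+t$ on $[0,\tau]$, and thus $\bar y_i>0$ on $[0,2\tau+1)$. By induction $\bar y_n>0$ on $[0,2^n-1)$. This shows $\liminf_{\varepsilon\to0}t_{\rm ex}(f)\ge2^n-1$. □

**Example 1.** The symmetry of $J$ is needed in Theorem 1. On $\mathbb{R}^2$ consider $J(u)=\max\{u_1,\ 2u_1+u_2,\ \varepsilon\|u\|_\infty\}$ with $0<\varepsilon<1$, and $f=(1,0)$. Since $f\in\partial J(0)$, we have $V_1f=0$. The flow moves with velocity $(-2,-1)$ to $(1/3,-1/3)$, and then with velocity $(-1,0)$ to $(\varepsilon/3,-1/3)$. There $(0,-\varepsilon)$ is a subgradient, so the speed is at most $\varepsilon$ from then on. Hence $t_{\rm ex}(f)\ge1/(3\varepsilon)$.

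## 4 The Total Variation Flow with Weak Initial Traces

### 4.1 Setting and main result

Proposition 1 relies on strongly varying weights, and one might hope for a dimension-free bound for the unweighted total variation. We will now see that there is none.

Let $\mathbb{T}=\mathbb{R}^d/\mathbb{Z}^d$ with $d\ge2$, let $H=L^2(\mathbb{T})$, and let

$$J(u)=\int_{\mathbb{T}}\varphi(Du),$$

with $J(u)=\infty$ if $u\notin BV(\mathbb{T})$. Here $\varphi$ is either the Euclidean norm $|\cdot|$ (the *isotropic* case) or the $\ell^1$ norm (the *anisotropic* case). With $\varphi^\circ$ denoting the dual norm of $\varphi$, it is well known that

$$\|f\|_*=\min\{\|\varphi^\circ(z)\|_{L^\infty}\mid f=\operatorname{div}z\},$$

which is the $G$-norm of [Mey01]. By weak-$*$ compactness it is lower semicontinuous with respect to convergence of distributions.

We keep $\|\cdot\|$ for the $L^2$ norm. For a vector field, $\|z\|_\infty$ is the essential supremum of its Euclidean length. Notice that $\|f\|_{H^{-1}}\le\|f\|$ and $\|\operatorname{div}z\|_{H^{-1}}\le\|z\|_\infty$.

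**Definition 1.** A curve $u:(0,\infty)\to L^2(\mathbb{T})$ is called a *solution with initial trace* $f\in L^2(\mathbb{T})$ if $u(t)=S_{t-s}u(s)$ for all $0<s<t$, and $u(t)\to f$ in the sense of distributions as $t\to0$.

Such a curve is a strong solution for all positive times. By (2.1) and lower semicontinuity it satisfies

$$\|u(t)-u(s)\|_*\le|t-s|,\qquad\|u(t)-f\|_*\le t. \tag{4.1}$$

Thus the trace is attained in the dual norm, with the same estimate as for the usual solution $S_tf$. Our main result is a converse to (4.1).

**Theorem 2.** *Let $d\ge2$, and let $c_d=1$ in the isotropic case and $c_d=1/d$ in the anisotropic case. Let $h:[0,T]\to L^2(\mathbb{T})$ be any curve with*

$$\|h(t)-h(s)\|_*\le c_d|t-s|\qquad\forall s,t\in[0,T].$$

*Then for every $\varepsilon>0$ there is a solution $u$ with initial trace $h(0)$ such that*

$$\|u(T)-h(T)\|\le\varepsilon,\qquad\sup_{0<t\le T}\|u(t)-h(t)\|_{H^{-1}}\le\varepsilon .$$

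Let us describe the idea before going into details. We construct $u$ backwards in time. To a given image we add many thin, almost parallel ridges of alternating sign, all with the same lifetime $s$. The flux from the positive to the negative ridges saturates the constraint $\varphi^\circ(z)\le1$. No flux is left to smooth the image, which reappears almost unchanged at time $s$.

If the ridges are unevenly spaced, their flux has a nonzero mean, and we can use it to cancel part of the vector field that represents the image. If the ridges are also oblique to this field, the oscillating part of the flux affects the dual norm only to second order in $s$. Adding the ridges then prolongs the life of the image while decreasing its dual norm.

### 4.2 Laminates

**Definition 2.** A *phase* is a smooth map $\Phi:\mathbb{T}\to\mathbb{R}/\mathbb{Z}$ such that $\varphi$ is smooth near every value of $\nabla\Phi$. A *laminate* $(\Phi,\theta,w)$ consists of a phase, a smooth function $\theta:\mathbb{T}\to(-1,1)$, and a smooth vector field $w$ with $w\cdot\nabla\Phi=\varphi(\nabla\Phi)$. We write $v=\nabla\varphi(\nabla\Phi)$.

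The condition on $\Phi$ means $\nabla\Phi\neq0$ in the isotropic case, and that no partial derivative vanishes in the anisotropic case. Wherever $\varphi$ is smooth we have

$$\varphi^\circ(\nabla\varphi(\xi))=1,\qquad\nabla\varphi(\xi)\cdot\xi=\varphi(\xi),\qquad\nabla^2\varphi(\xi)\,\xi=0. \tag{4.2}$$

By Taylor's formula, locally uniformly in $\xi$ and for $\eta$ near $\xi$,

$$0\le\varphi(\eta)-\nabla\varphi(\xi)\cdot\eta\le C|\eta-\xi|^2. \tag{4.3}$$

**Lemma 3.** *Let $(\Phi,\theta,w)$ be a laminate, $h\in L^2(\mathbb{T})$, $s>0$ and $\varepsilon>0$. Then there are a smooth vector field $Y$ and a function $\sigma$ with $|\sigma|\le2$ such that*

$$\|Y-\theta v-\sigma w\|_\infty\le\varepsilon,\qquad\|S_s(h+s\operatorname{div}Y)-h\|\le\varepsilon .$$

*Proof.* Since $S_s$ is nonexpansive, we may assume that $h$ is smooth. We will use a large integer $N$ and a small width $\omega>0$, which is chosen after $N$. Constants in $O(\cdot)$ are independent of both parameters, while those in $O_N(\cdot)$ may depend on $N$. The proof has four parts.

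*First part: the ridges.* Set $c=-\sin(\pi\theta/2)$. Then $|c|<1$, and the function $y\mapsto\operatorname{sgn}(\cos2\pi y-c(x))$ has mean value $\theta(x)$. Define

$$F=\cos(2\pi N\Phi)-c,\qquad\xi=\nabla\Phi+\frac{\sin(2\pi N\Phi)}{2\pi N(1-c^2)}\nabla c,\qquad m=\nabla\varphi(\xi).$$

For large $N$ the field $m$ is smooth and $\varphi^\circ(m)=1$. We have

$$D\xi=\nabla^2\Phi+\frac{\cos(2\pi N\Phi)}{1-c^2}\,\nabla c\otimes\nabla\Phi+O(1/N).$$

By (4.2), $\nabla^2\varphi(\xi)\nabla\Phi=O(1/N)$. The middle term therefore contributes only $O(1/N)$ to $\operatorname{div}m=\operatorname{tr}(\nabla^2\varphi(\xi)D\xi)$, and we obtain

$$m=v+O(1/N),\qquad\operatorname{div}m=\operatorname{div}v+O(1/N). \tag{4.4}$$

On $\Gamma=\{F=0\}$ we have $\sin^2(2\pi N\Phi)=1-c^2$, and thus $\nabla F=-2\pi N\sin(2\pi N\Phi)\,\xi\ne0$. Hence $\Gamma$ is a smooth compact hypersurface, and the sign $\iota=-\operatorname{sgn}\sin(2\pi N\Phi)$ is locally constant near $\Gamma$.

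Let $\rho$ be the product of $F$ with a smooth positive function that equals $1/\varphi(\nabla F)$ near $\Gamma$. The ridges will occupy the set $\Omega=\{|\rho|<\omega\}$. For small $\omega$ it has volume $O_N(\omega)$ and a smooth boundary of area $O_N(1)$. Moreover,

$$\nabla\rho=\iota\,\frac{\xi}{\varphi(\xi)}+O_N(\omega)\qquad\text{on }\overline\Omega. \tag{4.5}$$

We now define

$$\zeta=\max\{-1,\min\{1,\rho/\omega\}\},\qquad z=\zeta m,\qquad p=\operatorname{div}z .$$

The field $z$ is Lipschitz and $\varphi^\circ(z)\le1$, so $p\in K$.

*Second part: an approximate solution.* On $\{F>0\}$ let $NR$ be the difference between $N\Phi$ and the nearest integer. On $\{F<0\}$ let $NR$ be the difference between $N\Phi$ and the nearest point of $\mathbb{Z}+\frac12$. Since $|c|<1$, the function $R$ is smooth up to the boundary on both sets, with $\nabla R=\nabla\Phi$ and $|R|\le1/N$. We set

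$$W=\begin{cases}0&\text{in }\Omega,\\ h-\sqrt N\,\zeta R&\text{outside }\Omega,\end{cases}\qquad\qquad P=\begin{cases}\iota/\omega&\text{in }\Omega,\\ \zeta\operatorname{div}v&\text{outside }\Omega.\end{cases}$$

Outside $\Omega$ we have $\zeta=\pm1$, so $p-P=O(1/N)$ by (4.4). In $\Omega$, (4.2) and (4.5) give

$$p-P=\frac{m\cdot\nabla\rho-\iota}{\omega}+\zeta\operatorname{div}m=O_N(1).$$

Consequently,

$$\|P-p\|+\|W-h\|\le O(N^{-1/2})+O_N(\sqrt\omega). \tag{4.6}$$

*Third part: the defect.* The function $U(t)=W+(s-t)P$ is piecewise smooth, and

$$J(U)-\langle p,U\rangle=\int_{\mathbb{T}}\big(\varphi(DU)+z\cdot DU\big).$$

Let us estimate the three contributions to this integral separately.

- In $\Omega$ the function $U$ is locally constant, so there is no contribution.

- Outside $\overline\Omega$ we have $\nabla U=-\zeta\sqrt N\,\eta$, where
 $$\eta=\nabla\Phi-N^{-1/2}\big(\zeta\nabla h+(s-t)\nabla\operatorname{div}v\big)=\xi+O(N^{-1/2}).$$
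 The integrand equals $\sqrt N(\varphi(\eta)-m\cdot\eta)$, which is $O(N^{-1/2})$ by (4.3).

- On $\partial\Omega$ the outer normal is $\mathbf n=\zeta\nabla\rho/|\nabla\rho|$. By (4.5) we can apply (4.3) with $\eta=\iota\varphi(\xi)\nabla\rho$, and we find
 $$z\cdot\mathbf n=\frac{m\cdot\nabla\rho}{|\nabla\rho|}=\iota\varphi(\mathbf n)+O_N(\omega^2).$$
 The jump of $U$ in the direction $\mathbf n$ is $j=U_{\rm out}-\iota(s-t)/\omega$, where the outer trace satisfies $|U_{\rm out}|\le C$. The surface integrand is therefore
 $$|j|\varphi(\mathbf n)+j\,z\cdot\mathbf n=2(\iota j)_+\varphi(\mathbf n)+O_N(\omega^2)|j|\le2\sqrt d\,\Big(C-\frac{s-t}{\omega}\Big)_++O_N(\omega).$$
 Its integral over $\partial\Omega\times[0,s]$ is $O_N(\omega)$.

In the notation of Lemma 1 we have shown $\Delta\le O(N^{-1/2})+O_N(\omega)$. Together with (4.6), this makes $\|S_s(h+sp)-h\|$ as small as we wish if we first choose $N$ large and then $\omega$ small.

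*Fourth part: changing the vector field.* It remains to represent $p$ by a field that oscillates in the direction $w$ instead of $v$. The function

$$Q(y,x)=\int_0^y\big(\operatorname{sgn}(\cos2\pi r-c(x))-\theta(x)\big)\,dr$$

is 1-periodic in $y$, Lipschitz and piecewise smooth. Define the Lipschitz function

$$q(x)=\frac1NQ(N\Phi(x),x)+\iota\,\varphi(\nabla\Phi)\,\frac{(\omega-|\rho|)_+^2}{2\omega}.$$

Let us write $\approx$ for equality up to an error of size $O(1/N)+O_N(\omega)$ in $L^\infty$. The gradient of the first term is $\approx(\operatorname{sgn}F-\theta)\nabla\Phi$. By (4.5), the gradient of the second term is $\approx(\zeta-\operatorname{sgn}F)\nabla\Phi$. Thus

$$q\approx0,\qquad\nabla q\approx(\zeta-\theta)\nabla\Phi .$$

The field $b=v-w$ is orthogonal to $\nabla\Phi$. Hence the smooth antisymmetric matrix field

$$A_{ik}=\frac{b_i\,\partial_k\Phi-b_k\,\partial_i\Phi}{|\nabla\Phi|^2}$$

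satisfies $A\nabla\Phi=b$. The field $X_i=\sum_k\partial_k(qA_{ik})$ is divergence free by antisymmetry, and $X\approx(\zeta-\theta)b$. With $\sigma=\zeta-\theta$ we conclude

$$\operatorname{div}(z-X)=p,\qquad z-X\approx\zeta v-\sigma(v-w)=\theta v+\sigma w .$$

Finally, let $Y$ be a mollification of $z-X$. Since $\theta v+\sigma w$ is continuous and $p\in L^2$, a sufficiently fine mollification satisfies both claims. □

### 4.3 Decreasing the dual norm

Let $\kappa_0=1$ in the isotropic case and $\kappa_0=1/\sqrt d$ in the anisotropic case. Given a direction field $\nu$, we would like $\theta v$ to point against $\nu$ and $w$ to be orthogonal to $\nu$. The latter is impossible where $\nabla\Phi$ is parallel to $\nu$. We therefore average over several laminates. This is the step that requires $d\ge2$.

**Lemma 4.** *Let $0<\kappa'<\kappa_0$. There are $M\in\mathbb{N}$ and $C_0>0$, depending only on $d$ and $\kappa'$, with the following property. For every smooth vector field $\nu$ with $|\nu|\le1$ there are laminates $(\Phi_j,\theta_j,w_j)$, $j=1,\dots,M$, such that $\|w_j\|_\infty\le C_0$ and*

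$$\frac1M\sum_{j=1}^M\big(\theta_j\,v_j\cdot\nu+2|w_j\cdot\nu|\big)\le-\kappa'\qquad\text{on }\{|\nu|=1\}. \tag{4.7}$$

*Proof.* Let $\alpha>0$ be small. Given a phase $\Phi$, let $e=\nabla\Phi/|\nabla\Phi|$ and $\nu_\perp=\nu-(\nu\cdot e)e$. We complete $\Phi$ to a laminate by

$$\theta=-\frac{v\cdot\nu}{\sqrt{(v\cdot\nu)^2+\alpha^2}},\qquad w=\varphi(e)\Big(e-\frac{(\nu\cdot e)\,\nu_\perp}{|\nu_\perp|^2+\alpha^4}\Big).$$

Then $|w|\le C_0:=\sqrt d\,(1+\alpha^{-2})$ and $\theta\,v\cdot\nu\le-|v\cdot\nu|+\alpha$. Furthermore,

$$w\cdot\nu=\varphi(e)\,(\nu\cdot e)\,\frac{\alpha^4}{|\nu_\perp|^2+\alpha^4}.$$

It follows that

$$\theta\,v\cdot\nu+2|w\cdot\nu|\le-|v\cdot\nu|+\alpha+\begin{cases}2\sqrt d\,\alpha^2&\text{if }|\nu_\perp|\ge\alpha,\\ 2\sqrt d&\text{otherwise.}\end{cases} \tag{4.8}$$

It remains to choose the phases.

*The anisotropic case.* Choose the same number of integer vectors in each of the $2^d$ open orthants, such that no two of the resulting vectors $k_1,\dots,k_M$ are parallel. Let $\Phi_j(x)=k_j\cdot x$. Then $v_j$ is the sign vector of $k_j$. For a unit vector $\nu$, the average of the $|v_j\cdot\nu|$ is therefore at least $\max_i|\nu_i|\ge1/\sqrt d$. If $\alpha$ is small enough, then for every unit vector $\nu$ the second case in (4.8) occurs for at most one $j$. The left hand side of (4.7) is thus at most

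$$-\frac1{\sqrt d}+\alpha+2\sqrt d\,\alpha^2+\frac{2\sqrt d}{M}.$$

This is below $-\kappa'$ if we first choose $M$ large and then $\alpha$ small.

*The isotropic case.* Here $v=e$. Fix $\alpha<1/4$ and $M>d$ such that

$$-\Big(1-\frac dM\Big)(1-4\alpha)+\alpha+2\sqrt d\,\alpha^2+\frac{2d\sqrt d}{M}\le-\kappa'. \tag{4.9}$$

Choose $\ell\le1/3$ with $1/\ell\in\mathbb{N}$, such that $\nu$ varies by at most $\alpha$ on cubes of side $\ell$. For each $j$, remove from $\mathbb{R}/\mathbb{Z}$ the open intervals of radius $\ell/(3M)$ around the points of $\ell(\mathbb{Z}+j/M)$. We call the remaining closed intervals $j$-*intervals*, and their $d$-fold products $j$-*cubes*. The removed sets are disjoint for different $j$. Hence every point of $\mathbb{T}$ lies in a $j$-cube for at least $M-d$ indices $j$.

To each $j$-cube $B$ we assign a unit vector $e_B$ with positive first component. If $B$ meets $\{|\nu|=1\}$, we pick a point $x_B$ of the intersection. We then require the component of $\nu(x_B)$ orthogonal to $e_B$ to have length between $2\alpha$ and $3\alpha$. This is possible, because for $d\ge2$ the admissible unit vectors form a symmetric set with nonempty interior in the sphere.

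We claim that there is a phase $\Phi_j$ whose gradient is a positive multiple of $e_B$ on every $j$-cube $B$. Write $x=(x_1,x')$ and $B=I\times B'$, and let $o_B$ be the center of $B$. Choose smooth cutoffs $\chi_I(x_1)$ with disjoint supports such that $\chi_I=1$ near $I$. Choose a smooth partition of unity $\chi_{B'}(x')$ such that $\chi_{B'}=1$ on $B'$ and $\chi_{B'}$ is supported in the concentric cube of side $2\ell$. The smooth periodic function

$$\psi(x)=\sum_{B=I\times B'}\chi_I(x_1)\,\chi_{B'}(x')\;e_B\cdot(x-o_B)$$

satisfies $\nabla\psi=e_B$ on $B$. It also satisfies $\partial_1\psi>0$ whenever $x_1$ lies in a $j$-interval.

Let $\beta:\mathbb{R}/\mathbb{Z}\to\mathbb{R}/\mathbb{Z}$ be smooth, with $\beta'\ge0$ vanishing exactly on the $j$-intervals. Then $\beta'$ has a positive lower bound on the compact set $\{\partial_1\psi\le0\}$. For small $\delta>0$, the map $\Phi_j=\beta(x_1)+\delta\psi$ therefore has $\partial_1\Phi_j>0$ everywhere, and it is the desired phase.

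At a point of a $j$-cube with $|\nu|=1$ we now have $\alpha\le|\nu_\perp|\le4\alpha$, and thus $|v_j\cdot\nu|\ge1-4\alpha$. Averaging (4.8) and using (4.9) gives (4.7). □

We can now take one step backwards in time. It is essential that its relative length $\gamma$ depends neither on the image nor on the accuracy.

**Proposition 2.** *Let $0<\kappa<\kappa_0$. There is a $\gamma\in(0,1)$, depending only on $d$ and $\kappa$, with the following property. Let $\tau,\varepsilon>0$ and $h\in L^2(\mathbb{T})$, and let $g$ be a smooth vector field with $\|g\|_\infty\le\kappa\tau$. Then there is a smooth vector field $Y$ such that*

$$\|g+Y\|_\infty\le\kappa(1-\gamma)\tau,\qquad\|S_{\gamma\tau}(h+\operatorname{div}Y)-h\|\le\varepsilon .$$

*Proof.* Let $\kappa'=(\kappa+\kappa_0)/2$, take $M$ and $C_0$ from Lemma 4, and set

$$C_1=\sqrt d+2C_0+1,\qquad\gamma=\min\Big\{\frac{\kappa(\kappa'-\kappa)}{2C_1^2},\ \frac{\kappa}{2(C_1+\kappa)}\Big\}.$$

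Choose a smooth field $\nu$ with $|\nu|\le1$ such that $\nu=g/|g|$ wherever $|g|\ge\kappa\tau/2$, and take the laminates of Lemma 4.

Let $s=\gamma\tau/M$ and $\varepsilon'=\min\{\varepsilon/M,(\kappa'-\kappa)/2\}$. Starting from $h_0=h$, we apply Lemma 3 to the $M$ laminates in turn, with accuracy $\varepsilon'$. This gives fields $Y_j$ and functions $h_j=h_{j-1}+s\operatorname{div}Y_j$ with $\|S_sh_j-h_{j-1}\|\le\varepsilon'$. Let $Y=s\sum_jY_j$. Since the flow is nonexpansive, $\|S_{\gamma\tau}h_M-h\|\le M\varepsilon'\le\varepsilon$, which is the second claim.

For the first claim, notice that $|Y|\le C_1\gamma\tau$. There are two cases.

1. Where $|g|<\kappa\tau/2$, we have $|g+Y|\le\kappa\tau/2+C_1\gamma\tau\le\kappa(1-\gamma)\tau$.

2. Where $|g|\ge\kappa\tau/2$, inequality (4.7) gives $Y\cdot\nu\le-(\kappa'-\varepsilon')\gamma\tau$. Therefore
 $$|g+Y|\le|g|+Y\cdot\nu+\frac{|Y|^2}{2|g|}\le\kappa\tau-\frac{\kappa+\kappa'}2\gamma\tau+\frac{C_1^2\gamma^2\tau}{\kappa}\le\kappa(1-\gamma)\tau .$$

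This concludes the proof. □

### 4.4 Convergence

*Proof of Theorem 2.* Let $\delta=T/L$ with a large integer $L$. Each increment $h(i\delta)-h((i-1)\delta)$ is the divergence of a field of Euclidean length at most $\kappa_0\delta$. We mollify these fields and multiply them by a factor slightly below one. This yields a number $\kappa\in(0,\kappa_0)$ and smooth fields $G_i$ with $\|G_i\|_\infty\le\kappa\delta$, such that

$$f_i=h(0)+\operatorname{div}(G_1+\dots+G_i)\qquad\text{satisfies}\qquad\|f_i-h(i\delta)\|\le\delta$$

for $0\le i\le L$. Notice that $f_0=h(0)$. Let $\gamma$ be given by Proposition 2.

We construct decreasing times $t_k$ and functions $h_k$, where each pair has a representation

$$t_k=i\delta+\tau,\qquad h_k=f_i+\operatorname{div}g,\qquad0<\tau\le2\delta,\qquad\|g\|_\infty\le\kappa\tau, \tag{4.10}$$

with $i\ge0$ and $g$ smooth. We begin with $t_0=T$ and $h_0=f_L$, represented by $(i,\tau,g)=(L-1,\delta,G_L)$. Step $k$ consists of two operations.

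1. If $i\ge1$ and $\tau\le\delta$, replace $(i,\tau,g)$ by $(i-1,\tau+\delta,g+G_i)$. This represents the same pair.

2. Apply Proposition 2 to $h_k$, $g$ and $\tau$ with accuracy $2^{-k-1}\delta$. Set $t_{k+1}=t_k-\gamma\tau$ and $h_{k+1}=h_k+\operatorname{div}Y$. The new pair is represented by $(i,(1-\gamma)\tau,g+Y)$.

Whenever the second operation is carried out with $i\ge1$, the time decreases by at least $\gamma\delta$. Thus $i=0$ after finitely many steps. From then on $t_k$ tends to zero geometrically, and $h_k\to h(0)$ in $H^{-1}$ by (4.10).

For $t\ge t_k$ let $u_k(t)=S_{t-t_k}h_k$. By construction and nonexpansiveness,

$$\|u_{k+1}(t)-u_k(t)\|\le\|S_{t_k-t_{k+1}}h_{k+1}-h_k\|\le2^{-k-1}\delta .$$

Hence $u(t)=\lim_ku_k(t)$ exists in $L^2$ for every $t>0$. It satisfies $u(t)=S_{t-s}u(s)$ for $0<s<t$, and

$$\|u(t_k)-h_k\|\le2^{-k}\delta .$$

In particular $u(t_k)\to h(0)$ in $H^{-1}$. Since $\|u(t)-u(t_k)\|_*\le t$ for $t_k<t$, lower semicontinuity gives $\|u(t)-h(0)\|_*\le t$. Thus $u$ is a solution with initial trace $h(0)$.

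At the final time we have $\|u(T)-h(T)\|\le2\delta$. For $t\in[t_{k+1},t_k]$, take the representation used in the second operation of step $k$, and write

$$u(t)-h(t)=\big(u(t)-u(t_k)\big)+\big(u(t_k)-h_k\big)+\operatorname{div}g+\big(f_i-h(i\delta)\big)+\big(h(i\delta)-h(t)\big).$$

The $H^{-1}$ norms of the five terms are at most $2\sqrt d\,\delta$, $\delta$, $2\delta$, $\delta$ and $2\delta$. Choosing $L$ large concludes the proof. □

## 5 Consequences for Multiscale Methods

Throughout this section we stay in the setting of Section 4.1.

### 5.1 Reachable images and uniqueness

Let us apply Theorem 2 to the straight lines $h(t)=f+c_d\,t\,p$ with $p\in K$. Together with (4.1) this gives the following description of all possible outcomes.

**Conclusion 1.** *Let $f\in L^2(\mathbb{T})$ and $T>0$. Let $\mathcal R_T(f)$ be the $L^2$ closure of the set of values $u(T)$ of all solutions with initial trace $f$. Then*

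$$f+c_dTK\subseteq\mathcal R_T(f)\subseteq f+TK .$$

*In the isotropic case $\mathcal R_T(f)=\{h\in L^2\mid\|h-f\|_*\le T\}$. In both cases every $f$, including $f=0$, is the initial trace of infinitely many solutions.*

By (2.2), the variational method selects the element of least norm in $f+TK$. The isotropic flow with initial trace $f$ can come arbitrarily close to every element of this set. In that case Theorem 2 also applies to the constant curve $h(t)=f$ and to the reversed flow $h(t)=S_{T-t}f$.

The usual solution is singled out by a simple condition.

**Proposition 3.** *Let $u$ be a solution with initial trace $f\in L^2(\mathbb{T})$. Then either $u(t)=S_tf$ for all $t>0$, or $\|u(t)\|\to\infty$ as $t\to0$.*

*Proof.* The function $\|u(t)\|$ is nonincreasing, so let us assume that it is bounded. By (2.1), the function $J(u(t))+J(S_tf)$ is then integrable near $t=0$. By (4.1),

$$\|u(t)-S_tf\|^2\le\|u(t)-S_tf\|_*\,J(u(t)-S_tf)\le2t\big(J(u(t))+J(S_tf)\big).$$

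The right hand side tends to zero along a sequence $t\to0$. The left hand side is nonincreasing in $t$, and hence vanishes. □

### 5.2 Smooth data

The construction also has a consequence for the usual flow with smooth data.

**Conclusion 2.** *Let $T>0$ and $\varepsilon>0$, and let $h\in L^2(\mathbb{T})$ satisfy $\|h\|_*\le c_dT$. Then there is an $f\in C^\infty(\mathbb{T})$ such that*

$$V_tf=0\quad\forall t\ge\varepsilon,\qquad\text{but}\qquad\|S_Tf-h\|\le\varepsilon .$$

*In particular, $t_{\rm ex}$ is unbounded on $\{f\in C^\infty(\mathbb{T})\mid\|f\|_*\le\varepsilon\}$ for every $\varepsilon>0$.*

*Proof.* Take a solution $u$ with initial trace $0$ and $\|u(T)-h\|\le\varepsilon/2$. For small $s>0$ we have $\|u(s)\|_*\le s\le\varepsilon$, and $S_Tu(s)=u(T+s)$ is within $\varepsilon/4$ of $u(T)$. Let $f$ be a mollification of $u(s)$ with $\|f-u(s)\|\le\varepsilon/4$. Mollification does not increase the dual norm, so $f$ has both properties. For the last claim, take $T$ arbitrarily large, $h\neq0$, and an accuracy below $\|h\|$. □

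Smooth functions of mean zero have finite dual norm. Thus every $L^2$ image of mean zero can be approximated in this way for a suitable $T$.

### 5.3 Pixel images

Let us finally return to polyhedral functions. Let $H_m$ be the space of functions that are constant on the cells of the periodic grid with $m^d$ pixels, and let $J_m$ be the restriction of the anisotropic total variation to $H_m$. Up to a constant factor, $J_m$ is the $\ell^1$ norm of the discrete gradient, which is the example discussed after Theorem 7 of [MB11].

**Conclusion 3.** *In the anisotropic case, let $h$, $T$ and $\varepsilon$ be as in Conclusion 2. For all sufficiently large $m$ there is an $f_m\in H_m$ such that the variational method and the flow for $J_m$ satisfy $V_\varepsilon f_m=0$ and $\|S_Tf_m-h\|\le2\varepsilon$. In particular, the supremum of $t_{\rm ex}(f)/\|f\|_*$ over nonzero pixel images of mean zero tends to infinity with $m$.*

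*Proof.* Let $\Pi_m$ be the orthogonal projection onto $H_m$, and let $e_i$ be the coordinate vectors. For every $u$ we have

$$J(\Pi_mu)\le m\sum_{i=1}^d\|u(\cdot+e_i/m)-u\|_{L^1}\le J(u).$$

Any $p\in\partial J_m(0)$ therefore satisfies $\langle p,u\rangle=\langle p,\Pi_mu\rangle\le J(u)$. Hence $\partial J_m(u)\subseteq\partial J(u)$ for $u\in H_m$, and the discrete flow coincides with the continuous one (compare [LMM17]).

Take $f$ from Conclusion 2 and let $f_m=\Pi_mf$. For $u\in H_m$ we have $\langle f_m,u\rangle=\langle f,u\rangle\le\varepsilon J_m(u)$, so $V_\varepsilon f_m=0$. Since $f_m\to f$, also $S_Tf_m\to S_Tf$. □

## 6 Conclusions

We have determined the worst possible delay of a scale space flow relative to the variational method. For seminorms on $\mathbb{R}^n$ it is the factor $2^n-1$. For the periodic total variation in two or more dimensions it is infinite, and the flow is not determined by an initial value attained in the dual norm. In the isotropic case the reachable images are dense in the entire dual ball. Thus a small $G$-norm, which characterizes fine texture for the variational method, gives no control over how long the data survive under the flow.

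Our construction uses phases without critical points, and we have carried it out only on the torus. We do not claim that the constant $1/d$ in the anisotropic case is optimal. It would also be interesting to know how fast the ratio in Conclusion 3 grows with the number of pixels.

## References

[ABCM01] F. Andreu, C. Ballester, V. Caselles, and J. M. Mazón. Minimizing total variation flow. *Differential Integral Equations*, 14:321–360, 2001.

[ACDM02] F. Andreu, V. Caselles, J. I. Díaz, and J. M. Mazón. Some qualitative properties for the total variation flow. *J. Funct. Anal.*, 188:516–547, 2002.

[BB20] L. Bungert and M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.*, 20:1061–1092, 2020.

[BBCN21] L. Bungert, M. Burger, A. Chambolle, and M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. *Anal. PDE*, 14:823–860, 2021.

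[BCNO11] A. Briani, A. Chambolle, M. Novaga, and G. Orlandi. On the gradient flow of a one-homogeneous functional. *Confluentes Math.*, 3:617–635, 2011.

[BGMEC16] M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers. Spectral decompositions using one-homogeneous functionals. *SIAM J. Imaging Sci.*, 9:1374–1408, 2016.

[Bre73] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[CDP25] A. Cheskidov, M. Dai, and S. Palasek. Instantaneous Type I blow-up and non-uniqueness of smooth solutions of the Navier–Stokes equations. Preprint, 2025.

[CP25] M. P. Coiculescu and S. Palasek. Non-uniqueness of smooth solutions of the Navier–Stokes equations from critical data. arXiv:2503.14699, 2025.

[DS09] C. De Lellis and L. Székelyhidi Jr. The Euler equations as a differential inclusion. *Ann. of Math.*, 170:1417–1436, 2009.

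[DT96] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5:173–187, 1996.

[GKL24] Y. Giga, H. Kuroda, and M. Łasica. A few topics on total variation flows. arXiv:2401.17179, 2024.

[KSS19] C. Kirisits, O. Scherzer, and E. Setterqvist. Invariant $\varphi$-minimal sets and total variation denoising on graphs. *SIAM J. Imaging Sci.*, 12:1643–1668, 2019.

[LMM17] M. Łasica, S. Moll, and P. B. Mucha. Total variation denoising in $\ell^1$ anisotropy. *SIAM J. Imaging Sci.*, 10:1691–1723, 2017.

[MB11] M. Möller and M. Burger. Multiscale methods for polyhedral regularizations. Preprint of November 10, 2011. Theorem numbers refer to this version.

[Mey01] Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations.* American Mathematical Society, 2001.

[Nas54] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60:383–396, 1954.

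[ROF92] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[SWBMW04] G. Steidl, J. Weickert, T. Brox, P. Mrázek, and M. Welk. On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs. *SIAM J. Numer. Anal.*, 42:686–713, 2004.

[Wil61] J. H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM*, 8:281–330, 1961.
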